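# How Much of the Minimax Risk of Off-policy Evaluation Can One Problem Attain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax lower bounds for off-policy evaluation pick a new hard reward distribution at every sample size. We ask what remains when the distribution is fixed and the log grows. With continuous contexts, the agnostic term in the bound of Wang, Agarwal and Dudík survives if and only if the importance-weighted reward range has infinite second moment, a case their theorem excludes. It then survives in full: on a generic fixed problem, any estimator reaches the minimax risk, with constant one, along a subsequence of sample sizes. On average over sample sizes the answer is different. For the heaviest-tailed weights, we construct a variant of SWITCH whose mean squared error averages arbitrarily close to *one quarter* of the minimax risk, or less, on *every* problem. It assumes nothing about how rewards in different contexts are related. We prove that one quarter is optimal, and we find the exact tradeoff between average and peak performance.

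## 1 Introduction

Off-policy evaluation estimates the value of a target policy from the logs of a different policy. Wang et al. (2017) studied it under no assumptions beyond a bound $R_{\max}$ on mean rewards and a bound $\sigma^2$ on their variance. For continuous contexts, importance weights $\rho$ with enough moments, and large $n$, they showed that the minimax mean squared error (MSE) has order

$$\frac{\mathbb E[\rho^2\sigma^2]+\mathbb E[\rho^2R_{\max}^2]}{n}.$$

We call the second summand the *agnostic term*. It is absent from the efficiency bound of Hahn (1998), and it makes inverse propensity scoring (IPS) minimax optimal. For large weights they proposed SWITCH, which replaces the affected rewards by the predictions of a model.

Later work refined this picture. Building on Li et al. (2015), Ma et al. (2022) showed that a SWITCH estimator is rate-optimal at every sample size in multi-armed bandits with bounded rewards. Mou et al. (2022, 2023) proved local minimax bounds, including for problems without overlap. In all these lower bounds, the hard reward distribution may change with $n$. A deployed system, however, collects more and more data on one problem, and in nonparametric estimation a minimax bound can sometimes be beaten at every fixed parameter (Brown et al., 1997).

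We therefore fix the problem and compare an estimator's MSE with the minimax risk in two ways. The *peak* ratio is the upper limit over sample sizes. The *average* ratio is a long-run mean over sample sizes, which for power-law weights is the logarithmic mean. The table gives the best ratios that can be guaranteed on all problems, for deterministic rewards, constant $R_{\max}$ and $\mathbb P(\rho>\tau)\propto\tau^{-\alpha}$.

| Weights | Peak | Average |
|---|---|---|
| $\alpha>2$ | $0$ | $0$ |
| $\alpha=2$ | $1$ | $1$ |
| $1<\alpha<2$ | $1$ | in $[\frac14,1]$; tends to $1$ as $\alpha\uparrow2$ and to $\frac14$ as $\alpha\downarrow1$ |
| heaviest tails ($\beta=0$ in Section 2) | $1$ | exactly $\frac14$ |

The first row follows from known facts about doubly robust estimation. To our knowledge, the other rows are new.

Section 3 presents the lower bounds. Section 4 gives the estimator behind the constant $\frac14$. It measures the model's error just below the SWITCH threshold and carries about half of that error over to the weights above the threshold.

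## 2 Setup

We use the model of Wang et al. (2017). A context $x\in\mathbb R^d$ is drawn from $\lambda$, an action from a finite set is drawn from the logging policy $\mu(\cdot\mid x)$, and a reward $r$ is drawn from $D(\cdot\mid z)$, where $z=(x,a)$. The log consists of $n$ independent triples. The target policy $\pi$ has finite importance weights $\rho(z)=\pi(a\mid x)/\mu(a\mid x)$. Expectations over $z$ are under the logging distribution.

An *instance* is a known tuple $(\lambda,\mu,\pi,\sigma,R_{\max})$. A *problem* is an element of

$$\mathcal R=\{D:\ 0\le\mathbb E_D[r\mid z]\le R_{\max}(z),\ \ \mathrm{Var}_D[r\mid z]\le\sigma^2(z)\ \text{ a.s.}\}.$$

Its value is $v(D)=\mathbb E_D[\rho r]$. An *estimator* is a sequence $(\hat v_n)$ of possibly randomized functions of the log. We write $\mathrm{MSE}_n(D)=\mathbb E_D(\hat v_n-v(D))^2$, and $R_n=\inf_{\hat v}\sup_{D}\mathrm{MSE}_n(D)$ for the minimax risk. The following holds throughout.

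**Assumption 1.** The distribution $\lambda$ has no atoms, $R_{\max}>0$, $\mathbb E[\rho R_{\max}]<\infty$, and $\sigma\le\kappa R_{\max}$ for a constant $\kappa\ge0$.

We center the rewards by setting

$$W=\rho R_{\max}/2,\qquad y=2r/R_{\max}-1,\qquad M=\mathbb EW,\qquad K=1+4\kappa^2 .$$

Then $v(D)=M+\mathbb E_D[Wy]$, with $|\mathbb E[y\mid z]|\le1$ and $\mathbb E[y^2\mid z]\le K$. This also covers a reward model $\hat r$ whose error is known to be at most $\delta(z)$. Replacing $r$ by $r-\hat r+\delta$ and $R_{\max}$ by $2\delta$ makes $y$ the model's scaled residual.

Since $z$ has no atoms, we can write $W=w(q)$, where $q=q(z)$ is uniform on $(0,1)$ and $w$ is nonincreasing (Ryff, 1970). Thus $q$ ranks the pairs from the largest weight down. Define

$$m(t)=\int_0^tw,\qquad m_n=m(1/n),\qquad V(t)=\int_t^1w^2 .$$

The set $\{q\le1/n\}$ receives one sample in expectation, and $m_n$ bounds its contribution to $v(D)-M$. Also, $V(0)=\mathbb E[\rho^2R_{\max}^2]/4$.

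The doubly robust form of SWITCH, with model $R_{\max}/2$ and threshold at rank $1/n$, is

$$\hat v_{\rm SW}=M+\frac1n\sum_{i=1}^nW_iy_i\mathbf 1(q_i>1/n).$$

Its bias is at most $m_n$ and its variance is at most $KV(1/n)/n$.

For a bound in the other direction, let $D$ and $D'$ agree on $\{q>t\}$ and have $y\equiv1$ and $y\equiv-1$, respectively, on $\{q\le t\}$. Their values differ by $2m(t)$, and their logs can be coupled to coincide with probability $(1-t)^n$. The triangle inequality in $L_2$ gives

$$\sqrt{\mathrm{MSE}_n(D)}+\sqrt{\mathrm{MSE}_n(D')}\ge2(1-t)^{n/2}m(t).\tag{1}$$

Hence

$$\sup_t\,(1-t)^nm(t)^2\ \le\ R_n\ \le\ m_n^2+KV(1/n)/n.\tag{2}$$

We measure the tail of the weights by

$$\beta=\limsup_{t\to0}\ t\,w(t)/m(t)\in[0,1].$$

The weights follow a *power law* if $m(t)=Ct^\beta$ for all small $t$. Tail index $\alpha$ corresponds to $\beta=1-1/\alpha$.

For example, let $R_{\max}\equiv1$, and let the target policy always take an action that is logged with probability $e^{-x}$, where $x\ge0$. If $x$ is exponential with mean $T$, the weights follow a power law with $\beta=1/(1+T)$. If $x$ is Pareto, then $\beta=0$.

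## 3 Limits on a Fixed Problem

### 3.1 Peak and Average Risk

Let $c_n=\log(m_n/m_{n+1})$. Concavity of $m$ gives $0\le c_n\le1/n$, and $m_n\to0$ gives $\sum_nc_n=\infty$. For a given estimator, define

$$\mathrm{Peak}(D)=\limsup_{n\to\infty}\frac{\mathrm{MSE}_n(D)}{R_n},\qquad \mathrm{Avg}(D)=\limsup_{N\to\infty}\frac{\sum_{n\le N}c_n\,\mathrm{MSE}_n(D)/R_n}{\sum_{n\le N}c_n}.$$

The average gives equal weight to each halving of $m_n$. For power laws $c_n\sim\beta/n$, so it is the logarithmic mean. The best guarantees are

$$P^*=\inf_{\hat v}\sup_{D}\mathrm{Peak}(D),\qquad A^*=\inf_{\hat v}\sup_D\mathrm{Avg}(D).$$

Using a nearly minimax estimator at each $n$ shows that $A^*\le P^*\le1$.

We metrize $\mathcal R$ by the total variation distance between the laws of one logged triple. This space is complete (Appendix A.3). A property holds for a *generic* problem if it holds on a countable intersection of dense open sets. By Baire's theorem such problems exist, and one of them serves for any countable list of estimators.

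### 3.2 Lower Bounds

We first record that the agnostic term disappears when it is finite.

**Proposition 1.** *If $\mathbb E[\rho^2R_{\max}^2]<\infty$, some estimator has $\limsup_n n\,\mathrm{MSE}_n(D)\le\mathbb E[\rho^2\sigma^2]$ for every $D\in\mathcal R$. If also $\sigma\equiv0$, then $P^*=A^*=0$.*

This is essentially known. Universally consistent regression estimates exist (Stone, 1977), and with known propensities, consistency suffices for efficiency (Chernozhukov et al., 2018). Our first theorem is the converse.

**Theorem 1.** *If $\mathbb E[\rho^2R_{\max}^2]=\infty$, then $nR_n\to\infty$, and for every estimator a generic problem satisfies*

$$\mathrm{Peak}(D)\ge1\qquad\text{and}\qquad\mathrm{Avg}(D)\ge c_0/K,$$

*where $c_0>0$ is an absolute constant. In particular, $P^*=1$.*

The next theorem supplies sharp constants for the average.

**Theorem 2.** *For every estimator, a generic problem satisfies $\mathrm{Avg}(D)\ge\frac14$ in each of the following cases:*

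*(a) $\beta=0$;*

*(b) $\sigma\equiv0$ and the weights follow a power law with $0<\beta\le\frac12$.*

*In case (b), $A^*=1$ at $\beta=\frac12$, and $A^*\to1$ as $\beta\uparrow\frac12$.*

**Comparison with minimax bounds.** Proposition 1 does not contradict Wang et al. (2017), because its convergence is not uniform in $D$. It shows that, under their moment condition, the hard problem has to move with $n$. Theorem 1 shows that once the second moment is infinite, one problem suffices and no constant is lost. This holds although $R_n$ is in general known only up to constants.

**Comparison with efficiency theory.** Poor overlap is known to cause slow rates by making the efficiency bound infinite (Khan and Tamer, 2010). Theorem 1 applies even when that bound is finite. Take $R_{\max}\equiv1$, $\mathbb E\rho^2=\infty$ and $\sigma=1/(1+\rho)$. Then $\mathbb E[\rho^2\sigma^2]\le1$, yet no estimator has MSE $O(1/n)$ on every fixed problem. Ritov and Bickel (1990) found unattainable information bounds in other models. Here this happens for a linear functional with known propensities.

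**Comparison with individual lower bounds.** Lower bounds for a fixed distribution are known in classification and regression (Antos and Lugosi, 1998; Antos et al., 2000), as are genericity results for function estimation (Fraysse, 2013). Those results concern rates. Theorems 1 and 2, together with Section 4, identify constants, and show that the constant at the worst sample sizes can differ from the constant on average.

**Proof sketch.** The pairs with $q>t$ have bounded weights, so their contribution can be estimated with MSE $O(1/n)=o(R_n)$. Nearly all the difficulty therefore lies in a set of arbitrarily small probability, and every neighborhood in $\mathcal R$ is asymptotically as hard as the whole class. The category argument of the Banach–Steinhaus theorem then produces a fixed hard problem.

For the average we need priors that are hard at all large $n$ at once. One prior labels fine cells at random, as Wang et al. do, with cells that shrink quickly as the weights grow. The other lets $y$ flip between $\pm1$ at random points along the ranking. Rare flips would make the unobserved rewards predictable, and frequent flips would make them cancel. The flip rate that balances these effects leaves a quarter of the worst-case error. The full proofs are in Appendix A.

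## 4 Extrapolating Past the Threshold

At a given sample size, the rewards above the SWITCH threshold can be the opposite of those just below it. But the threshold moves as the log grows, and the rewards just above it later lie just below it. A fixed problem cannot make extrapolation fail badly at every threshold.

### 4.1 The Estimator

Let $s=m(q)$, so that $\mathbb E[W\mathbf 1(s\le h)]=\min(h,M)$ for $h\ge0$. Fix $\gamma\in(0,1)$ and $0\le\theta\le\gamma/(1+\gamma)$, and define

$$\hat v_{\theta,\gamma}=\hat v_{\rm SW}+\frac{\theta\gamma}{1-\gamma}\cdot\frac1n\sum_{i=1}^nW_iy_i\,\mathbf 1(m_n<s_i\le m_n/\gamma).$$

The added term estimates the mean residual in a band next to the threshold. It imputes $\theta$ times that residual to all pairs beyond the threshold.

**Theorem 3.** *For every problem and every $n$, the bias and variance of $\hat v_{\theta,\gamma}$ satisfy*

$$|\mathrm{Bias}_n|\le(1+\theta)m_n,\qquad\mathrm{Var}_n\le\frac{K\,V(1/n)}{(1-\gamma)^2\,n}.$$

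*Moreover, for a constant $C_\gamma$ depending only on $\gamma$, and for every $N$,*

$$\sum_{n\le N}c_n\frac{\mathrm{Bias}_n^2}{m_n^2}\le(1-\theta)^2\sum_{n\le N}c_n+C_\gamma .$$

When $\beta$ is small, the variance is negligible and $R_n$ is close to $m_n^2$. Taking $\theta$ near $\frac12$ then matches the lower bound.

**Corollary 1.** *If $\beta<\frac14$, then $|A^*-\frac14|\le CK\beta^{2/3}$ for an absolute constant $C$. In particular, $A^*=\frac14$ when $\beta=0$.*

Two lines of work are related.

1. Ma and Wang (2020) and Sasaki and Ura (2022) correct the bias of trimmed estimators by extrapolation. They rely on smoothness of the conditional mean, whereas Theorem 3 holds for all measurable mean rewards.
2. Drucker (2013) and Qiao and Valiant (2019) show that future averages of an arbitrary bounded sequence can be predicted when the forecaster chooses the time and the window at random. We share their idea of averaging over scales, but here the window is dictated by the data.

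The proof of Theorem 3 is a completion of squares of the kind used in $H^\infty$ filtering. The coefficient $\frac12$ solves the approximation problem of Nehari (1957) for an exponential kernel.

### 4.2 Choosing the Amount of Extrapolation

A larger $\theta$ lowers the average and raises the peak. No estimator offers a better exchange.

**Theorem 4.** *Let $\beta=0$ and $0\le\theta<\frac12$. For any $\gamma\in(0,1)$ with $\theta\le\gamma/(1+\gamma)$, the estimator $\hat v_{\theta,\gamma}$ satisfies*

$$\mathrm{Peak}(D)\le(1+\theta)^2\quad\text{and}\quad\mathrm{Avg}(D)\le(1-\theta)^2\qquad\text{for all }D .$$

*Conversely, every estimator with $\sup_D\mathrm{Peak}(D)\le(1+\theta)^2$ has $\sup_D\mathrm{Avg}(D)\ge(1-\theta)^2$.*

At $\theta=0$, this says that an asymptotically minimax estimator, such as $\hat v_{\rm SW}$, cannot guarantee any gain on average. At the other end, the full factor of four costs a peak ratio of $\frac94$.

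## 5 Conclusion

The agnostic term constrains a fixed problem exactly when its second moment is infinite. In that case the minimax risk cannot be improved at the worst sample sizes. For the heaviest tails it can be improved on average by a factor of four, and by no more.

The gain concerns a range of sample sizes over which $m_n$ falls substantially. That range is very long when $\beta$ is small, and we claim no gain at any particular $n$. Two questions remain open. One is the exact value of $A^*$ for $0<\beta<\frac12$. The other is whether $A^*\ge\frac14$ for every instance with infinite second moment, where we have proved only $A^*\ge c_0/K$.

## A Proofs of Theorems 1 and 2

For a prior on $\mathcal R$, let $B_n$ be its Bayes risk, which is the expected posterior variance of $v(D)$. Then $B_n\le R_n$. The Bayes risk of a mixture of priors is at least the corresponding mixture of their Bayes risks.

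All our priors are supported on deterministic rewards with $y=\pm1$, so they are allowed for every $\sigma$. We state three lemmas, derive the theorems, and then prove the lemmas.

**Lemma 1.** *There is a prior such that, for all $n$ and all $t\in(0,1)$,*

$$B_n\ge\tfrac14\,\mathbb E\big[m(\min_{i\le n}q_i)^2\big]\ge\tfrac14(1-t)^nm(t)^2 .$$

**Lemma 2.** *For every $\eta\in(0,1)$ there is $\Lambda\ge1$, depending only on $\eta$, with the following property. If $V(0)=\infty$, some prior satisfies $B_n\ge(1-\eta)V(\Lambda/n)/n$ for all large $n$.*

**Lemma 3.** *Suppose $V(0)=\infty$ and fix an estimator. A generic problem has $\mathrm{Peak}(D)\ge1$. If some prior has $\liminf_nB_n/R_n\ge g$, then a generic problem has $\mathrm{Avg}(D)\ge g$.*

**Proof of Theorem 1.** Lemma 2 gives $nR_n\to\infty$, and Lemma 3 gives the claim about the peak.

For the average, apply Lemma 1 with $t=1/(2n)$. Since $(1-t)^n\ge\frac12$ and $m(t)\ge m_n/2$, its prior has $B_n\ge m_n^2/32$. Mix it equally with the prior of Lemma 2 for $\eta=\frac12$. For large $n$, the mixture has

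$$B_n\ge\frac{m_n^2}{64}+\frac{V(\Lambda/n)}{4n}.$$

Because $w(1/n)\le nm_n$, we have $V(1/n)\le V(\Lambda/n)+\Lambda nm_n^2$. So (2) gives

$$R_n\le K\big[(1+\Lambda)m_n^2+V(\Lambda/n)/n\big].$$

Lemma 3 now applies with $g=1/(64(1+\Lambda)K)$. ∎

**Proof of Theorem 2.** Case (a) follows from Lemmas 1 and 3 together with Lemma 4 in Appendix C. For case (b), we may take $K=1$, and $V(0)=\infty$.

*The endpoint.* If $\beta=\frac12$, then $nm_n^2$ is eventually constant and $V(t)$ is asymptotic to a multiple of $\log(1/t)$. By (2) and Lemma 2, for every $\eta$ some prior has $\liminf B_n/R_n\ge1-\eta$. Lemma 3 gives $\mathrm{Avg}(D)\ge1$ for generic $D$.

Now let $\beta<\frac12$. Then $tw(t)=\beta m(t)$ for small $t$, and

$$V(t)\sim\frac{\beta^2}{1-2\beta}\cdot\frac{m(t)^2}{t}.$$

The same argument gives $A^*\ge(1-\eta)\Lambda^{2\beta-1}\beta^2/(1-\beta)^2$. Letting $\beta\uparrow\frac12$ and then $\eta\downarrow0$ shows that $A^*\to1$.

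*An upper bound on $R_n$.* The estimator $M+\frac1n\sum_i\min(W_i,w(t))\,y_i$ has bias at most $m(t)-tw(t)$ and variance at most $(tw(t)^2+V(t))/n$. Choosing $t=\beta/((1-\beta)n)$ gives

$$\limsup_n\frac{R_n}{m_n^2}\le U(\beta):=\frac{\beta^{2\beta}(1-\beta)^{2-2\beta}}{1-2\beta}.$$

By Lemma 3, it suffices to find a prior with $\liminf B_n/m_n^2\ge U(\beta)/4$.

*The range $\beta\le\frac13$.* The variable $n\min_iq_i$ converges in law to a standard exponential. Lemma 1 and Fatou's lemma give $\liminf B_n/m_n^2\ge\Gamma(1+2\beta)/4$. We check that $\Gamma(1+2\beta)\ge U(\beta)$. Each term of

$$\frac{\log U(\beta)}\beta=2\log\beta+\frac{2(1-\beta)\log(1-\beta)}\beta+\frac{-\log(1-2\beta)}\beta$$

is increasing in $\beta$. Since $U(\frac14)=(\frac34)^{3/2}$ and $U(\frac13)=2^{4/3}/3$, the sum is below $-1.7$ at $\frac14$ and below $-0.52$ at $\frac13$.

- For $\beta\le\frac14$, convexity gives $\log\Gamma(1+2\beta)\ge2\beta\,\Gamma'(1)\ge-1.16\beta\ge\log U(\beta)$.
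- For $\frac14\le\beta\le\frac13$, we have $U(\beta)\le e^{-0.13}<0.88<\min_{x>0}\Gamma(x)$.

*The range $\frac13\le\beta<\frac12$.* Use the block prior of Appendix A.2 with $k=1$, $b=64$, $t_j=b^{-j-u}$ and $Q_j=b^{2j+2}\ge t_j^{-2}$. Mix over $u$ uniform on $[0,1]$.

Consider a block $(t/b,t]$ with $t$ small. On it $w$ varies by a factor of at most $b$, so removing $n$ cells leaves an integral of at least $(1-b^{-\beta})m(t)(1-bnt^2)_+$. As $u$ varies, the points $t_j$ have intensity $dt/(t\log b)$ on $(0,1/b)$. We apply (3), substitute $t=x/n$, and use Fatou's lemma:

$$\liminf_n\frac{B_n}{m_n^2}\ge\frac{2(1-b^{-\beta})^2}{3\log b}\int_0^\infty\frac{x^{2\beta-1}}{2+x}\,dx .$$

The integral equals $2^{2\beta-1}\pi/\sin(2\pi\beta)$, which is at least $2^{2\beta-1}/(1-2\beta)$. The ratio of this lower bound to $U(\beta)$ is therefore at least

$$\frac{2(1-b^{-\beta})^2}{3\log b}\cdot\frac{2^{2\beta-1}}{\beta^{2\beta}(1-\beta)^{2-2\beta}}.$$

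Both factors increase on $(0,\frac12]$. At $\beta=\frac13$ their product is $9/(16\cdot2^{5/3}\log2)>0.255$. ∎

### A.1 Proof of Lemma 1

Define a random function $\xi:(0,M]\to\{-1,1\}$ as follows. The sign $\xi(M)$ is uniform, and $\xi$ flips at the points of an independent Poisson process of intensity $ds/(2s)$. For $s<s'$, the number of flips in between is Poisson with mean $\frac12\log(s'/s)$, so $\mathbb E[\xi(s)\xi(s')]=s/s'$.

Set $y=\xi(m(q))$. A change of variables gives $v(D)=M+\int_0^M\xi(s)\,ds$.

Condition on $z_1,\dots,z_n$ and put $h=m(\min_iq_i)$. Reveal $\xi$ on $[h,M]$. This determines the logged rewards, so it can only lower the Bayes risk. The unknown part of the value is $hX$, where $X=\frac1h\int_0^h\xi$. The flips in $(0,h)$ are independent of what was revealed. Conditionally, therefore,

$$\mathbb EX=\frac{\xi(h)}h\int_0^h\frac sh\,ds=\frac{\xi(h)}2,\qquad\mathbb EX^2=\frac2{h^2}\int_0^h\!\int_0^{s'}\frac s{s'}\,ds\,ds'=\frac12 .$$

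The posterior variance is $h^2/4$. Finally, $\min_iq_i>t$ with probability $(1-t)^n$. ∎

### A.2 Proof of Lemma 2

**The block prior.** Take a sequence $1>t_1>t_2>\cdots$ tending to zero, and positive integers $k,Q_1,Q_2,\dots$. Split the range $I_j=(t_{j+1},t_j]$ of $q$ into $Q_j$ equal cells. Independently for each $j$, draw $p_j\sim\mathrm{Beta}(k,k)$. Given $p_j$, label each cell of $I_j$ independently, with $y=1$ with probability $p_j$ and $y=-1$ otherwise. Put $y=1$ on $\{q>t_1\}$.

The blocks remain independent given the log, so their posterior variances add. Let $\omega_{j,n}$ be the least integral of $w$ over what remains of $I_j$ after at most $n$ cells are removed. Conditioning further on $p_j$ shows that block $j$ has posterior variance at least $\omega_{j,n}^2\,\mathrm{Var}(2p_j-1\mid\text{log})$.

If $d$ distinct cells of the block were observed, the beta-binomial formula gives this last variance the expectation $\frac{2k}{(2k+1)(2k+d)}$. Since $\mathbb Ed\le n|I_j|$, Jensen's inequality yields

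$$B_n\ge\frac{2k}{2k+1}\sum_j\frac{\omega_{j,n}^2}{2k+n|I_j|}.\tag{3}$$

**Choosing the parameters.** Choose $b>1$ and $k$ with $b^{-1}(1-1/k)^4>1-\eta$. Let $t_j=b^{-j}$ and $\Lambda=2k^2b^2/(b-1)$. As $V(0)=\infty$, we can choose strictly increasing $Q_j>k\Lambda$ with

$$V(k\Lambda/Q_j)\ge j\,V(t_j).$$

For large $n$, let $i$ be the least $j$ with $Q_j\ge kn$, and let $J$ be the greatest $j$ with $n|I_j|\ge2k^2$. Then $t_J<\Lambda/n$, and $i\to\infty$ with $n$.

For $i\le j\le J$ we have $\omega_{j,n}\ge(1-1/k)\,w(t_j)|I_j|$. Block $j$ therefore contributes to (3) at least

$$\frac{(1-1/k)^4}{n}\,w(t_j)^2|I_j|\ \ge\ \frac{(1-1/k)^4}{bn}\big(V(t_j)-V(t_{j-1})\big).$$

The inequality holds because $w\le w(t_j)$ on $(t_j,t_{j-1}]$, an interval of length $b|I_j|$. Summing over $j$ gives

$$B_n\ge\frac{(1-1/k)^4}{bn}\big(V(\Lambda/n)-V(t_{i-1})\big).$$

Since $Q_{i-1}<kn$, the choice of $Q_{i-1}$ gives $V(t_{i-1})\le V(\Lambda/n)/(i-1)$. The lemma follows as $i\to\infty$. ∎

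### A.3 Proof of Lemma 3

**The space of problems.** A Cauchy sequence of joint laws converges in total variation to a law with the same $z$-marginal. Along a subsequence, the conditional reward laws converge in total variation for almost every $z$. Their second moments are at most $\sigma^2(z)+R_{\max}^2(z)$. Hence their means converge, and the limit has variance at most $\sigma^2(z)$. So $\mathcal R$ is complete.

The same subsequence argument, with domination by $\rho R_{\max}$, shows that $v$ is continuous. For each $L<\infty$, the map $D\mapsto\mathbb E_D\min\{(\hat v_n-v(D))^2,L\}$ is then continuous. Thus $\mathrm{MSE}_n$, the supremum of these maps, is lower semicontinuous.

Let $\mathcal R(D_0,t)$ be the set of problems that agree with $D_0$ on $\{q>t\}$. It lies within distance $t$ of $D_0$.

**Every neighborhood is hard.** Fix $D_0$ and $t$. We build a second estimator $\tilde v$ from $\hat v$. Given a log from any $D\in\mathcal R$, redraw from $D_0$ every reward with $q_i>t$. The result is a log from the problem $D'\in\mathcal R(D_0,t)$ that agrees with $D$ on $\{q\le t\}$. Apply $\hat v_n$ to it, and add

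$$\frac1n\sum_iW_iy_i\mathbf 1(q_i>t)-\mathbb E_{D_0}[Wy\mathbf 1(q>t)],$$

computed from the original rewards. This correction is unbiased for $v(D)-v(D')$ and has variance at most $KV(t)/n$.

Let $G_N(\hat v,D)$ denote the $N$th term in the definition of either Peak or Avg. By Lemma 2, $nR_n\to\infty$. Minkowski's inequality therefore gives, uniformly in $D$,

$$\sqrt{G_N(\tilde v,D)}\le\sqrt{G_N(\hat v,D')}+o(1).$$

For the peak, set $g=1$. Then $\sup_DG_N(\tilde v,D)\ge g$ by the definition of $R_N$. For the average, integrating over the given prior shows that $\sup_DG_N(\tilde v,D)\ge g-o(1)$. In both cases,

$$\liminf_N\ \sup_{D'\in\mathcal R(D_0,t)}G_N(\hat v,D')\ge g .$$

**Passing to one problem.** For every integer $l\ge1$, the set $\bigcup_{N\ge l}\{D:G_N(\hat v,D)>g-1/l\}$ is open by lower semicontinuity and dense by the last display. On the intersection of these sets, $\limsup_NG_N(\hat v,D)\ge g$. ∎

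## B Proofs for Section 4

**Proof of Theorem 3.** The estimator multiplies $W_iy_i$ by a coefficient that is zero when $q_i\le1/n$. Otherwise the coefficient is at most $1+\theta\gamma/(1-\gamma)\le1/(1-\gamma)$. This gives the variance bound.

Let $F(h)=\mathbb E_D[Wy\mathbf 1(s\le h)]$. It is 1-Lipschitz on $[0,\infty)$, with $F(0)=0$. Define

$$X(h)=\frac{F(h)}h,\qquad Y(h)=\frac{F(h/\gamma)-F(h)}{h/\gamma-h},\qquad e(h)=X(h)-\theta Y(h).$$

Then $|X|,|Y|\le1$ and $\mathrm{Bias}_n=-m_n\,e(m_n)$, which gives the first bias bound.

Write $X^+(h)=X(h/\gamma)$, so that $X^+=\gamma X+(1-\gamma)Y$. Put $\theta_*=\gamma/(1+\gamma)$. Expanding the squares verifies the identity

$$(X-\theta_*Y)^2=\frac{Y^2}{(1+\gamma)^2}+\frac{X^2-(X^+)^2}{1-\gamma^2}.\tag{4}$$

Let $\theta=u\theta_*$ with $u\in[0,1]$. Then $e=(1-u)X+u(X-\theta_*Y)$, and $(1-u)+u/(1+\gamma)=1-\theta$. The Cauchy–Schwarz inequality and (4) give

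$$e^2\le(1-\theta)\big[(1-u)X^2+u(1+\gamma)(X-\theta_*Y)^2\big]\le(1-\theta)^2+\frac{u(1-\theta)}{1-\gamma}\big(X^2-(X^+)^2\big).$$

The last term telescopes. For any $0<h_1\le h_0$,

$$\int_{h_1}^{h_0}\big(X^2-(X^+)^2\big)\frac{dh}h=\int_{h_1}^{h_1/\gamma}X^2\frac{dh}h-\int_{h_0}^{h_0/\gamma}X^2\frac{dh}h\le\log\frac1\gamma .$$

Hence

$$\int_{m_{N+1}}^{m_1}e^2\,\frac{dh}h\le(1-\theta)^2\sum_{n\le N}c_n+\frac{\log(1/\gamma)}{1-\gamma}.$$

It remains to pass from the integral to the sum. We have $|hX'(h)|=|F'(h)-X(h)|\le2$ almost everywhere, and $Y=(X^+-\gamma X)/(1-\gamma)$. So $e^2$ is Lipschitz in $\log h$, with a constant depending only on $\gamma$. Consequently $c_ne(m_n)^2$ differs from $\int_{m_{n+1}}^{m_n}e^2\,dh/h$ by $O_\gamma(c_n^2)$. These errors are summable because $c_n\le1/n$. ∎

**Proof of Corollary 1.** Let $\ell(\beta)=(1-\beta)\beta^{2\beta}$, with $\ell(0)=1$. Lemmas 1, 3 and 4 give the left inequality below. Theorem 3 with $\theta=\theta_*$, together with Lemma 4, gives the right one:

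$$\frac{\ell(\beta)}{4(1+2K\beta^2)}\ \le\ A^*\ \le\ \frac1{\ell(\beta)}\left[\frac1{(1+\gamma)^2}+\frac{2K\beta^2}{(1-\gamma)^2}\right].$$

If $\beta=0$, let $\gamma\uparrow1$. Otherwise take $\gamma=1-\beta^{2/3}$, and use $\ell(\beta)\ge\frac38$ and $1-\ell(\beta)\le\beta+2\beta\log(1/\beta)=O(\beta^{2/3})$. ∎

**Proof of Theorem 4.** When $\beta=0$, Lemma 4 gives $R_n\sim m_n^2$ and $V(1/n)/n=o(m_n^2)$. The guarantees for $\hat v_{\theta,\gamma}$ then follow from Theorem 3.

For the converse, fix a small $\eta>0$. The sets

$$\mathcal C_N=\{D:\ \mathrm{MSE}_n(D)\le(1+\theta+\eta)^2R_n\ \text{ for all }n\ge N\}$$

are closed and cover $\mathcal R$. By Baire's theorem, one of them contains some $\mathcal R(D_0,t)$.

Let $D_+\in\mathcal R(D_0,t)$ have $y\equiv1$ on $\{q\le t\}$. Let $D_n$ agree with $D_+$, except that $y\equiv-1$ on $\{q\le\eta/n\}$. For large $n$ we have $D_n\in\mathcal C_N$, so (1) gives

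$$\sqrt{\mathrm{MSE}_n(D_+)}\ge2\sqrt{1-\eta}\;m(\eta/n)-(1+\theta+\eta)\sqrt{R_n}.$$

By Lemma 4, $m(\eta/n)\sim m_n\sim\sqrt{R_n}$. Therefore $\mathrm{Avg}(D_+)\ge(2\sqrt{1-\eta}-1-\theta-\eta)^2$. Let $\eta\downarrow0$. ∎

## C Auxiliary Results

**Lemma 4.** *If $\beta<\frac14$, then $V(0)=\infty$ and, for every $\eta\in(0,1)$,*

$$\liminf_n\frac{m(\eta/n)}{m_n}\ge\eta^\beta,\qquad\liminf_n\ \sup_t\frac{(1-t)^nm(t)^2}{m_n^2}\ge\ell(\beta),\qquad\limsup_n\frac{V(1/n)}{nm_n^2}\le2\beta^2 .$$

*Hence, by (2), all limit points of $R_n/m_n^2$ lie in $[\ell(\beta),\,1+2K\beta^2]$.*

**Proof.** Take $\beta'\in(\beta,\frac14)$, and $t_0$ such that $tw(t)\le\beta'm(t)$ on $(0,t_0]$. Integrating $(\log m)'\le\beta'/t$ gives

$$m(t')\le m(t)\,(t'/t)^{\beta'}\qquad\text{for }t\le t'\le t_0.$$

This proves the first claim with $\beta'$ in place of $\beta$. It proves the second on taking $t=\beta'/n$. It also shows that $nm_n^2\to\infty$. Since $nm_n^2\le V(0)$ by Cauchy–Schwarz, $V(0)=\infty$. Finally,

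$$V(1/n)-V(t_0)\le\int_{1/n}^\infty\frac{\beta'^2m_n^2(nt)^{2\beta'}}{t^2}\,dt=\frac{\beta'^2\,nm_n^2}{1-2\beta'}\le2\beta'^2\,nm_n^2 .$$

Let $\beta'\downarrow\beta$. ∎

**Proof of Proposition 1.** The function $f(z)=\mathbb E_D[Wy\mid z]$ is square integrable. Choose an orthonormal basis $(\phi_j)$ of bounded functions for the $L_2$ space of $z$. Use the first $k=\lfloor\sqrt n\rfloor$ samples to estimate the first $J_n$ coefficients of $f$ by sample means of $Wy\phi_j$, and call the resulting function $\hat f$. Then

$$\mathbb E\|\hat f-f\|^2\le\sum_{j>J_n}\langle f,\phi_j\rangle^2+\frac{KV(0)}k\sum_{j\le J_n}\|\phi_j\|_\infty^2 .$$

If $J_n\to\infty$ slowly enough, at a rate that does not depend on $D$, this tends to zero for every $D$. The estimator

$$M+\mathbb E_z\hat f(z)+\frac1{n-k}\sum_{i>k}\big(W_iy_i-\hat f(z_i)\big)$$

is unbiased given the first $k$ samples. Its MSE is at most $\big(\mathbb E[\rho^2\sigma^2]+\mathbb E\|\hat f-f\|^2\big)/(n-k)$, which proves the first claim.

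For the second claim, apply (3) to one fixed block on which $w$ is bounded away from zero, split into $2n$ cells. This gives $\liminf_nnR_n>0$. When $\sigma\equiv0$, the estimator above has MSE $o(1/n)$ on every problem, so $P^*=A^*=0$. ∎
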